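# The Price of Tight Capacities in Uniform Network Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—In uniform capacitated network design, the links of an undirected network of size $n$ have prices and a common capacity, and we seek a cheap set of links that carries all demands at once. Andrews, Antonakopoulos and Zhang gave an algorithm that loses polylogarithmic factors in both cost and capacity. We ask what cost factor is possible when capacities may be exceeded only by a factor $1+\varepsilon$.**

**We prove that the cost factor $(\log n/\varepsilon)^{1-\delta}$ is unattainable, for every fixed $\delta\in(0,1)$ and throughout the range $2^{-\log^{1-\delta}n}\le\varepsilon\le\log^{1-\delta}n$, unless NP has randomized quasi-polynomial-time algorithms. This holds even for splittable or very small demands. For such demands we also attain the cost factor $2+O(\log^2 n/\varepsilon)$. Under the same assumption, the optimal exponent of $1/\varepsilon$ is therefore exactly one.**

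***Index Terms*—hardness of approximation; capacitated network design; bicriteria approximation.**

## I. Introduction

We study the problem of buying links of equal capacity so that a given set of demands can be routed simultaneously. Andrews, Antonakopoulos and Zhang [1] identified this problem as the core of routing under the energy curve $\sigma+x^\alpha$. Their algorithm overpays by a polylogarithmic factor and overloads links by another.

These two losses have different consequences. Overpaying calls for a larger budget, whereas a link may be unable to run much above its rated speed. It is thus natural to ask whether the overload can be made negligible, and at what price. We determine that price up to a logarithmic factor and an arbitrarily small loss in the exponent.

### A. Model and Results

An instance consists of an undirected multigraph with link costs $\kappa_e\ge0$, a capacity $q$ common to all links, and demands $(s_i,t_i)$ with bandwidths $\mathsf{dem}_i$. A routing pays for each link of positive load. The optimum $\mathsf{opt}$ is the least cost of a routing with all loads at most $q$. A *$(\beta,\gamma)$-approximation* returns, on every feasible instance, a routing of cost at most $\beta\,\mathsf{opt}$ with loads at most $\gamma q$. In [1] each demand follows one path. We also consider the splittable version. We write $n$ for the number of nodes plus links, and logarithms are binary.

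Our main result, Theorem 10, assumes $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$. For fixed $\delta\in(0,1)$ and any efficiently computable $\varepsilon=\varepsilon(n)$ with

$$2^{-\log^{1-\delta}n}\le\varepsilon\le\log^{1-\delta}n, \tag{1}$$

it rules out a polynomial-time

$$\left((\log n/\varepsilon)^{1-\delta},\;1+\varepsilon\right)\text{-approximation}.$$

This remains true if the algorithm may split demands while the optimum may not.

Theorem 14 complements it with a randomized $(2+O(\log^2n/\varepsilon),\,1+\varepsilon)$-approximation for every $\varepsilon>0$. It applies to splittable demands. It also applies to unsplittable demands that are *small*, meaning $\mathsf{dem}_i\le c\min\{\varepsilon,\varepsilon^2\}q/\log n$ for a suitable absolute constant $c$.

For these demands, then, the overload in [1] can be reduced to $1+1/\operatorname{polylog}n$ at polylogarithmic cost. Under the assumption above, it cannot be reduced to $1+\log^{-\omega(1)}n$. At the other end of the range, the product $\beta\gamma$ cannot be reduced to $\log^{1-\delta}n$ with $\beta,\gamma\ge1$.

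### B. Related Work

The sampling method of Antoniadis et al. [2] brings both losses in [1] down to a logarithm. Our algorithm applies their method after a new preprocessing step. Krishnaswamy et al. [3] obtained polylogarithmic guarantees for node capacities.

Three earlier lower bounds are relevant. Andrews [4] proved $\log^{1/4-\delta}n$ hardness for uniform Buy-at-Bulk; see [5] for a recent account of that problem. Parallel links simulate cables, so bounds of this kind constrain $\beta\gamma$, but they do not grow as $\gamma$ approaches 1. Undirected congestion minimization is hard within $\Omega(\log\log n/\log\log\log n)$ [6], but that obstacle disappears for splittable demands. Finally, Chakrabarty et al. [7] proved Label Cover hardness for a single pair with non-uniform capacities that must be met exactly. We know of no earlier result that identifies the dependence on $\varepsilon$.

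Our reduction starts from the projection games of Minzer and Zheng [8]. Lemma 2 adapts the method of Dinur and Steurer [9], which rounds a multiplicative relaxation by correlated sampling. Random canonical paths with few short cycles come from [4], and filling undirected links with auxiliary flow appears in [7]. The polynomial computation in Lemma 6 is a quantitative version of the known absence of generalized identities in special linear groups [10].

### C. A Hard Example

Let $\varepsilon<1$ and $d=\lceil1/\varepsilon\rceil$. Join $s$ to $t$ by $d$ paths $s,u_i,t$, where $su_i$ costs 1 and $u_it$ costs 0. There is splittable traffic $q$ from $s$ to $t$, and background traffic $(1-1/d)q$ from each $u_i$ to $t$.

A Steiner forest costs 1, as does a fractional solution that pays for links in proportion to their load. Now suppose we buy $j$ of the links $su_i$. Then $s$ and the corresponding $u_i$ must send $q+j(1-1/d)q$ units over $j$ links. With loads at most $(1+\varepsilon)q$, this forces $j\ge1/(2\varepsilon)$.

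The usual lower bounds on $\mathsf{opt}$ therefore lose $\Omega(1/\varepsilon)$. This is not yet a hardness result, because the background traffic obstructs the optimum too. A reduction needs background traffic that can move aside for a good solution, without knowing which links that solution uses.

## II. Overview

We choose a parameter $X$ slightly below $\log n/\varepsilon$ and build a network in three steps.

Step 1 encodes a game in a network with *toll links* and *free links*. On a yes-instance, few toll links connect all demands by paths of constant length. On a no-instance, buying almost $X$ times as many still leaves most demands at distance more than $h$, where $h$ is roughly $\log n/\log X$. Each demand has only slightly more than $X$ candidate paths. This near equality is what produces the exponent one.

Free links are too numerous, since each serves one demand but will have capacity $q$. Step 2 takes many copies of the network and merges the copies of each free link $q$ at a time. The merging follows cosets in a matrix group and creates no useful shortcuts. Afterwards the total capacity is only about $X$ times the total demand.

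Step 3 passes every link through a *meter*, a gadget nearly filled by movable background traffic. With overload $1+\varepsilon$, the meters admit an average path length of only about $1+\varepsilon X$. This is less than $h$, so a no-instance has no cheap solution.

## III. The reduction

### A. Preprocessing

A *projection game* over an alphabet $\Sigma$ is a distribution on constraints $(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi:\Sigma\to\Sigma$. Its *value* is the maximum of $\Pr[\pi(a(u))=b(v)]$ over labelings $a$ of $U$ and $b$ of $V$. The product of games draws one constraint from each independently and projects coordinatewise.

**Theorem 1** ([8])**.** *For every $\theta>0$ there are arbitrarily large constants $R$ for which it is NP-hard to distinguish projection games with alphabet size $R$ and value at least $1/2$ from those with value at most $R^{\theta-1}$.*

We call the two cases yes-instances and no-instances. The completeness proved in [8] is close to 1, but $1/2$ suffices here.

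*a) Repetition with lists:* For $f:V\times\Sigma\to\mathbb R_{\ge0}$, define

$$f^*(u)=\max_{a\in\Sigma}\mathbb E\,[f(v,\pi(a))\mid u].$$

**Lemma 2.** *If a projection game has value $\nu$, then in its $\tau$-th power every $f\ge0$ satisfies*

$$\mathbb E_u\,f^*(u)^2\le(2\nu)^\tau\max_v\sum_bf(v,b)^2 .$$

*Proof:* Call a finite family $(f_\omega)$ of nonnegative functions *admissible* if $\sum_{\omega,b}f_\omega(v,b)^2\le1$ for every $v$. For a game $\mathcal G$, let $\rho(\mathcal G)$ be the supremum of $\sum_\omega\mathbb E_uf_\omega^*(u)^2$ over admissible families. It suffices to show that $\rho$ is submultiplicative and at most twice the value.

Let $(f_\omega)$ be admissible for $\mathcal G\times\mathcal G'$. Set $g_{\omega,u'}(v,b)=(f_\omega(v,b;\cdot))^*(u')$, with the star taken in $\mathcal G'$. For fixed $v$, the functions $f_\omega(v,b;\cdot)$, indexed by $(\omega,b)$, are admissible for $\mathcal G'$. Hence

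$$\sum_{\omega,b}\mathbb E_{u'}\,g_{\omega,u'}(v,b)^2\le\rho(\mathcal G').$$

Thus the functions $\sqrt{\Pr[u']/\rho(\mathcal G')}\,g_{\omega,u'}$ are admissible for $\mathcal G$. Moving a maximum inside an expectation gives $f_\omega^*(u,u')\le g_{\omega,u'}^*(u)$. Therefore $\rho(\mathcal G\times\mathcal G')\le\rho(\mathcal G)\rho(\mathcal G')$.

Next let $(f_\omega)$ be admissible for $\mathcal G$. Put $y_\omega(v)=\sum_bf_\omega(v,b)^2$ and $x_\omega(u)=\mathbb E[y_\omega(v)\mid u]$. Each sums to at most 1 over $\omega$. Draw independent unit exponential variables $E_\omega$ and label as follows.

- Node $u$ selects the $\omega$ minimizing $E_\omega/x_\omega(u)$, and takes a label $a_\omega$ attaining $f^*_\omega(u)$.
- Node $v$ selects the $\omega$ minimizing $E_\omega/y_\omega(v)$, and takes label $b$ with probability $f_\omega(v,b)^2/y_\omega(v)$.

A node whose weights all vanish is labeled arbitrarily. If $x_\omega,y_\omega>0$, both nodes select $\omega$ with probability

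$$\Big(\sum_{\omega'}\max\Big\{\frac{x_{\omega'}}{x_\omega},\frac{y_{\omega'}}{y_\omega}\Big\}\Big)^{-1}\ge\frac{x_\omega y_\omega}{x_\omega+y_\omega}.$$

Given $u$, the constraint is therefore satisfied with probability at least

$$\sum_{\omega:\,x_\omega>0}x_\omega\,\mathbb E\Big[\frac{f_\omega(v,\pi(a_\omega))^2}{x_\omega+y_\omega(v)}\;\Big|\;u\Big]\ge\frac12\sum_\omega f_\omega^*(u)^2 .$$

The last step is Cauchy–Schwarz, using $\mathbb E[x_\omega+y_\omega(v)\mid u]=2x_\omega$. Averaging over $u$ finishes the proof. ■

*b) Parameters:* Fix $\delta$. Let $\theta=\delta/25$ and $K=\lceil5/\theta\rceil+4$, and take $R$ in Theorem 1 with $R^\theta\ge2^K$. Given a game of size $N$, set

$$n=2^{\lceil(\log N)^{2/\delta}\rceil},\qquad \Phi=\frac{\log n}{\varepsilon(n)},\qquad h=\Big\lfloor\frac{\log n}{\log\Phi\,\log\log n}\Big\rfloor .$$

Let $X=R^\tau$ be the largest power of $R$ not exceeding $\Phi^{1-4\theta}$. Let $q$ be the power of two in $[X^2,2X^2)$.

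By (1), $\Phi\ge\log^\delta n$ and $\log\Phi\le2\log^{1-\delta}n$. Consequently $X$ and $h$ tend to infinity, and

$$N^\tau=n^{o(1)},\qquad(X\log n)^h=n^{o(1)},\qquad\varepsilon X^{1+3\theta}\le\frac{\log n}{\Phi^\theta}=o(h). \tag{2}$$

Hidden constants may depend on $\delta$. We assume $N$ is large, and "w.h.p." means with probability $1-o(1)$.

From now on we use the $\tau$-th power of the game. We let $U,V,\Sigma$ refer to it, so $|\Sigma|=X$, and write $\mu$ for the marginal distribution of $v$. On a yes-instance its value is at least $2^{-\tau}$. On a no-instance the factor $(2\nu)^\tau$ in Lemma 2 is at most $X^{2\theta-1}$.

### B. Building the network

*a) Step 1:* Let $T=X^{10h}|V|$ and $M=T|V|$. For each $(v,b)\in V\times\Sigma$, create a *pool* of $n_v=\lceil\mu(v)M\rceil+T$ toll links. All toll links are node-disjoint. Note that $\sum_vn_v\le3M$.

Create $k_0=qM$ unit demands, each with its own terminals $s_j,t_j$. Independently, each demand samples $\lceil X^{2\theta}\rceil$ nodes $u$ from the game's marginal on $U$. For each sample $u$ and each $a\in\Sigma$, it builds a *canonical path*:

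1. Sample $K$ constraints $(u,v,\pi)$ independently, conditioned on $u$.
2. For each, make $K$ independent uniform *draws* from the pool $(v,\pi(a))$. These draws form a *block*.
3. Chain the $K^2$ drawn links from $s_j$ to $t_j$, using $K^2+1$ new free links.

The union of these $A=X\lceil X^{2\theta}\rceil$ paths is the *gadget* of $j$. Each demand makes $AK^2\le X^2$ draws.

The *incidence multigraph* has an edge between a demand and a toll link for every draw. Discard each demand that lies on a cycle of length at most $2h$ in this multigraph, or is adjacent to a toll link of degree more than $X^8$. Its terminals and free links are removed with it.

Call the remaining network $B$, and let $k_1$ be its number of demands. It has size $n^{o(1)}$ and maximum degree at most $X^8+1$. Since cycles of length two are excluded, each surviving gadget consists of internally disjoint simple paths.

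**Lemma 3.** *W.h.p. the following hold.*

1. *$k_1\ge k_0/2$.*
2. *Every nonempty subset $S$ of a pool $(v,b)$ with $|S|\le X^{-\theta}n_v$ contains fewer than $|S|/2$ blocks.*
3. *On a no-instance, for every set $S$ of at most $X^{1-14\theta}M$ toll links, at most $k_0/8$ demands have a canonical path with all its toll links in $S$.*

*Proof:* First expose the sampled constraints, but not the draws. A pool $(v,b)$ expects at most $k_0AK\mu(v)\le qAKn_v$ blocks. The demands contribute independently, at most $AK$ each. By a Chernoff bound and $n_v\ge T$, w.h.p. every pool receives at most $2qAKn_v\le X^4n_v$ blocks. We condition on such an outcome for the first two claims.

For any draw, the expected number of other draws of the same link is at most $X^5$. A demand is therefore discarded for high degree with probability at most $X^2(1+X^5)/X^8=o(1)$. A cycle of length $2i$ requires $i$ disjoint pairs of draws to coincide. Following it from a given demand shows that the expected number of such cycles through that demand is at most

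$$(X^2\cdot X^5)^{i-1}X^4/T.$$

The sum over $i\le h$ is $o(1)$. Markov's inequality gives claim 1.

For claim 2, let $s=|S|$, $x=s/n_v\le X^{-\theta}$ and $i=\lceil s/2\rceil$. The probability that some subset of this size contains $i$ blocks is at most

$$\binom{n_v}{s}\binom{X^4n_v}{i}x^{Ki}\le(2e^3X^4x^{K-3})^i\le x^i\le\frac{4s2^{-s}}{n_v}.$$

Summing over $s$ and all pools gives at most $8X|V|/T=o(1)$.

For claim 3, drop the conditioning and fix $S$. Let $f(v,b)$ be the fraction of pool $(v,b)$ lying in $S$. Then $\mathbb E_v\sum_bf(v,b)\le|S|/M$. Hence the nodes $v$ with $\sum_bf(v,b)>X^{1-10\theta}$ have total probability at most $X^{-4\theta}$. Applying Lemma 2 to the restriction of $f$ to the other nodes gives

$$\mathbb E_uf^*(u)\le X^{-4\theta}+\big(X^{2\theta-1}X^{1-10\theta}\big)^{1/2}=2X^{-4\theta}.$$

Given $u$, each of its canonical paths has all toll links in $S$ with probability at most $f^*(u)^K$. Split according to whether $f^*(u)>X^{-\theta}$. A demand then has such a path with probability at most

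$$\lceil X^{2\theta}\rceil\big(2X^{-3\theta}+X^{1-\theta K}\big)\le1/16 .$$

By Hoeffding's inequality, more than $k_0/8$ demands do so with probability at most $e^{-qM/128}$. There are at most $2^{3MX}$ sets $S$, and $q\ge X^2$, so a union bound applies. ■

A short path need not be canonical, since it can bypass a toll link through another gadget. To account for this, we enlarge any set $F$ of toll links to its *closure* $\bar F$. As long as some block of a surviving demand has exactly one link outside the set, add that link.

**Lemma 4.** *Assume claim 2 of Lemma 3. Then $|\bar F|\le2X^\theta|F|$. Moreover, if $F$ and the free links contain an $s_j$–$t_j$ path of length at most $h$, then $j$ has a canonical path with all toll links in $\bar F$.*

*Proof:* Closure acts separately on each pool. Suppose a pool initially has $s$ links of $F$. If $s=0$, nothing is added. If $2s>X^{-\theta}n_v$, the whole pool has fewer than $2X^\theta s$ links. Otherwise fewer than $s$ links are added. Indeed, each addition completes a new block, so $s$ additions would give $2s$ links containing $s$ blocks. This proves the size bound.

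Now delete the toll links outside $\bar F$. The given path lies in the gadgets of the at most $h$ demands owning its free links. Among these demands, choose a minimal set $J\ni j$ whose gadgets connect $s_j$ to $t_j$. The part of the incidence multigraph formed by $J$ and all links drawn by $J$ is a forest. Root each tree at a demand, with $j$ as one of the roots.

Suppose $J\ne\{j\}$, and take a deepest $j'\in J\setminus\{j\}$. Its gadget shares at most one toll link with the other gadgets of $J$. By minimality it shares exactly one, say $e$. Also by minimality, a simple $s_j$–$t_j$ path in the union travels between the ends of $e$ inside the gadget of $j'$, avoiding $e$.

This detour contains the entire remainder of the canonical path of $j'$ through $e$. In particular, the other links in the block of $e$ lie in $\bar F$. So $e\in\bar F$, and replacing the detour by $e$ makes $j'$ redundant, a contradiction.

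Hence $J=\{j\}$. Every simple $s_j$–$t_j$ path in this gadget is canonical. ■

**Lemma 5.** *W.h.p. the following hold. On a yes-instance, all demands of $B$ can follow canonical paths using $O(k_1/q)$ toll links in total. On a no-instance, any set of at most $X^{1-16\theta}k_1/q$ toll links, together with the free links, connects at most $k_1/4$ demands within distance $h$.*

*Proof:* Fix labelings $a,b$ of value at least $2^{-\tau}$. The pools $(v,b(v))$ contain at most $3M$ links. By Jensen's inequality, the path for a sample $u$ and label $a(u)$ uses only these pools with probability at least $2^{-\tau K}\ge X^{-\theta}$. A demand has no such path with probability at most $\exp(-X^\theta)=o(1/q)$.

Thus w.h.p. at most $M$ demands lack one. Give these arbitrary canonical paths. The total is at most $(3+K^2)M=O(k_1/q)$ toll links.

On a no-instance, the closure of the given set has at most $2X^{1-15\theta}M\le X^{1-14\theta}M$ links. Apply Lemma 4 and claims 1 and 3 of Lemma 3. ■

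*b) Step 2:* Let $\mathbb F$ be the smallest field of characteristic two for which $\Omega=\mathrm{SL}_4(\mathbb F)$ satisfies $k_1|\Omega|\ge\sqrt n$. Put $k=k_1|\Omega|$. Then $k=\Theta(\sqrt n)$ and $|\mathbb F|\ge n^{1/40}$. Fix an additive subgroup $W\subseteq\mathbb F$ of order $q$.

Let $\mathcal D$ be the set of $4\times4$ matrices $D$ of rank one with $D^2=0$. For each node $x$ of $B$, choose $D_x\in\mathcal D$ independently and uniformly. For each free link $e=xy$, use fresh randomness to choose $D_e\in\mathcal D$ uniformly subject to

$$D_eD_x=D_xD_e=D_eD_y=D_yD_e=0 .$$

Such a matrix exists. Write $D_x=a_xb_x^{\mathsf T}$ and $D_y=a_yb_y^{\mathsf T}$. Take $a\ne0$ orthogonal to $b_x,b_y$, take $b\neq0$ orthogonal to $a_x,a_y,a$, and use $ab^{\mathsf T}$.

Subdivide every free link $e=xy$ into a path $x,x_e,y_e,y$, obtaining $B'$. We attach subgroups of $\Omega$ to its nodes and links:

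| Element $z$ of $B'$ | Subgroup $\Gamma_z$ |
|---|---|
| node $x$ of $B$, or link $xx_e$ | $I+WD_x$ |
| node $x_e$ | $I+WD_x+WD_e$ |
| link $x_ey_e$ | $I+WD_e$ |
| toll link | $\{I\}$ |

The subgroup of a link is contained in those of its ends. It has order $q$ unless the link is a toll link.

The graph $G$ has a node $(x,P\Gamma_x)$ for every node $x$ of $B'$ and every left coset of $\Gamma_x$. For every link $e=xy$ of $B'$ and every coset $P\Gamma_e$, it has a link joining $(x,P\Gamma_x)$ to $(y,P\Gamma_y)$.

Each $P\in\Omega$ thus determines a copy of $B'$ in $G$. We place a unit demand $(j,P)$ between the terminals of $j$ in that copy, and it inherits the canonical paths of $j$. There are $k$ demands in all.

Consider a walk $x_0,\dots,x_l$ in $B'$ that starts at a source and has $l\le h$. Its *trace* is the subgraph of $B$ formed by the visited nodes of $B$ and all free links with a visited subdivision node, including both ends of these links. Each $x_i$ belongs to a component $c(i)$ of the trace.

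A sequence $\gamma_i\in\Gamma_{x_i}$ has a product $\gamma_0\cdots\gamma_l$ in $\Omega$. It also defines a *word* in the free product of copies of $\Omega$, one per component, where $\gamma_i$ is placed in copy $c(i)$.

**Lemma 6.** *W.h.p., for every such walk and sequence, the word is trivial whenever the product equals $I$.*

*Proof:* Fix the walk and the coefficients in $W$ that specify the $\gamma_i$. There are $k_1X^{O(h)}=n^{o(1)}$ choices.

The matrices belonging to different components of the trace are independent. Within a component, their joint distribution is invariant under simultaneous conjugation. We may therefore conjugate each component $c$ by an independent random $g_c\in\Omega$ without changing the distribution. This also preserves whether the word is trivial.

Take $g_c=I+a_cb_c^{\mathsf T}$, where $a_c$ is a uniform vector and $b_c=S_ca_c$ for a uniform alternating matrix $S_c$. Since $b_c^{\mathsf T}a_c=0$, we have $g_c\in\Omega$ and $g_c^{-1}=g_c$.

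Condition on the matrices before conjugation, and suppose the word is nontrivial. Write its reduced form as $Q_1\cdots Q_p$, where $1\le p\le h+1$, each $Q_i\ne I$ lies in copy $c_i$, and $c_i\ne c_{i+1}$. After conjugation the product is $\prod_ig_{c_i}Q_ig_{c_i}$. Its entries are polynomials of degree at most $6p$ in the coordinates of the $a_c$ and $S_c$. The part of degree $6p$ is

$$a_{c_1}b_{c_p}^{\mathsf T}\;\prod_{i\le p}\big(b_{c_i}^{\mathsf T}Q_ia_{c_i}\big)\prod_{i<p}\big(b_{c_i}^{\mathsf T}a_{c_{i+1}}\big).$$

In characteristic two, the only scalar matrix in $\Omega$ is $I$. So for each $i$ there is an $a$ with $a$ and $Q_ia$ linearly independent, and some alternating form is nonzero on this pair. Hence each factor in the first product is a nonzero polynomial. The same holds for the second product, because $c_i\ne c_{i+1}$.

By the Schwartz–Zippel lemma, the product equals $I$ with probability at most $6(h+1)/|\mathbb F|$. A union bound completes the proof. ■

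For a set $H$ of links of $G$, let $F_P$ be the set of toll links of $B$ whose copy $P$ lies in $H$.

**Lemma 7.** *Assume the conclusion of Lemma 6. If $H$ connects demand $(j,P)$ within distance $h$, then $F_P$ and the free links connect $j$ within distance $h$ in $B$.*

*Proof:* Let the path have links $(e_i,P_i\Gamma_{e_i})$ for $1\le i\le l$, and let it project to the walk $x_0,\dots,x_l$. Put $P_0=P_{l+1}=P$. Then $\gamma_i=P_i^{-1}P_{i+1}$ lies in $\Gamma_{x_i}$, and $\gamma_0\cdots\gamma_l=I$.

Call $i$ a *return* if $\gamma_0\cdots\gamma_{i-1}$ is trivial in the free product. Both $0$ and $l+1$ are returns, and $P_i=P$ at every return.

Let $i<i'$ be consecutive returns. We claim that $c(i)=c(i'-1)$. This is immediate if $i'=i+1$. Otherwise, all prefixes strictly between them are nontrivial. Appending a letter cannot change the copy containing the first letter of a reduced word unless the word becomes trivial. The first of these prefixes equals $\gamma_i$ and the last equals $\gamma_{i'-1}^{-1}$, which proves the claim.

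At a return $i$ with $1\le i\le l$, either $c(i-1)=c(i)$, or $e_i$ is a toll link and hence lies in $F_P$. The trace and these toll links therefore connect $s_j$ to $t_j$. Together they have at most $l$ links. ■

Finally, replace each link of $G$ that lies on $z>q$ canonical paths by $\lceil z/q\rceil$ parallel links. Canonical paths in $G$ have length $L=4K^2+3$.

**Lemma 8.** *W.h.p., $G$ has maximum degree $X^{O(1)}$ and $m\le X^{1+3\theta}k/q$ links, and the following hold.*

1. *On a yes-instance, all demands can follow paths of length $L$, with loads at most $q$, using $O(k/q)$ links.*
2. *On a no-instance, any set of at most $X^{1-17\theta}k/q$ links connects at most $k/2$ demands within distance $h$.*

*Proof:* Before duplication there are at most $3MX|\Omega|=O(Xk/q)$ toll links and $3(K^2+1)Ak/q$ other links. Duplication adds at most $ALk/q$. The total is $O(Ak/q)$, which gives the bound on $m$. The degree bound holds because node subgroups have order at most $q^2$, and each link lies on at most $X^8$ canonical paths.

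For claim 1, use the routing of Lemma 5 in every copy. It uses $O(k/q)$ toll links. Its $O(k_1)$ free links give $O(k/q)$ further links of $G$. Packing the paths onto parallel links, $q$ at a time, adds at most $Lk/q$.

For claim 2, identify parallel duplicates. Since $\sum_P|F_P|\le|H|$, at most an $X^{-\theta}$ fraction of the copies have $|F_P|>X^{1-16\theta}k_1/q$. In each other copy, Lemmas 5 and 7 show that at most $k_1/4$ demands are connected within distance $h$. ■

*c) Step 3:* We now define the capacitated instance $G^\circ$, with capacity $q$ on every link. Create $Z=\lfloor k/(q\log n)\rfloor$ meters, each with two *hub* nodes, and set $r=\lceil6Lk/Z\rceil$. Assign every link of $G$ to an independent uniform meter.

Replace a link $e=xy$ by two new *ports* $p_e,p'_e$ and two *half-links* $xp_e$ and $p'_ey$, each of cost 1. Join each port to both hubs of its meter by *hub links* of cost 0. There are $4m$ hub links.

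Keep the demands of $G$. If a meter was assigned $g$ links, add $\max\{0,2qg-2r\}$ unit *background* demands between its hubs. To ensure feasibility in all cases, give each demand of $G$ a direct link of cost $n$. The network has size $n^{1/2+o(1)}$, and we pad it to size $n$ with isolated nodes.

Meters could create shortcuts between unrelated links. To bound these, omit the direct links and contract each meter, including its ports, to one node. A simple path *jumps* when it enters and leaves a meter by halves of different links. Call a demand of $G$ *exceptional* if its terminals are joined by a simple path that visits at most $h$ meters and jumps at least once.

**Lemma 9.** *W.h.p., at most $k/6$ demands are exceptional.*

*Proof:* Let $\Delta$ be the maximum degree of $G$. Fix a demand, the number of visits, and the $i\ge1$ visits that are jumps.

Enumerate the half-links forwards from the source up to the entrance of the last jump, and backwards from the sink down to its exit. Each of the other $i-1$ jumps has at most $2m$ possible exits. This gives at most $\Delta^{h+1}(2m)^{i-1}$ candidates.

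The jumps of a simple path occur at distinct meters, so they involve disjoint pairs of links. A candidate is thus realized with probability at most $Z^{-i}$. The demand is exceptional with probability at most

$$h2^h\Delta^{h+1}(1+2m/Z)^h/Z=n^{o(1)}/Z=o(1).$$

Here we used (2), $m/Z=O(X^{1+3\theta}\log n)$ and $Z=n^{1/2-o(1)}$. Apply Markov's inequality. ■

### C. Wrapping up

On a yes-instance, take the routing of Lemma 8, with loads $\ell_e\le q$. The total load assigned to a meter has mean at most $Lk/Z\le r/6$. By a Chernoff bound it exceeds $r$ with probability at most $2^{-r/q}\le n^{-6}$. So w.h.p. this happens at no meter.

Send the traffic of $e$ from $p_e$ to $p'_e$ through the first hub. Each of these ports can still carry $q-\ell_e$ background demands between the hubs. The meter can therefore carry at least $2qg-2r$ of them. We obtain an unsplittable routing within capacity, and

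$$\mathsf{opt}=O(k/q). \tag{3}$$

On a no-instance, suppose a splittable routing has loads at most $(1+\varepsilon)q$ and

$$\text{cost}\le X^{1-17\theta}k/q. \tag{4}$$

It uses no direct link. Let $H$ consist of the links of $G$ with at least one half in use. By Lemmas 8 and 9, at least $k/3$ demands are neither exceptional nor connected by $H$ within distance $h$.

Every flow path of such a demand makes more than $h$ visits to meters. Otherwise, contracting the meters and removing cycles would give a short path that either jumps or follows $H$. We may take flow paths to be simple, so each visit uses at least two hub links. Every background path also uses at least two hub links. Summing the loads on all hub links gives

$$\frac{2hk}{3}+2(2qm-2rZ)\le4(1+\varepsilon)qm .$$

Since $rZ\le7Lk$, it follows that

$$\frac{2h}{3}\le\frac{4\varepsilon qm}{k}+28L\le4\varepsilon X^{1+3\theta}+28L=o(h),$$

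a contradiction. Thus no routing with these loads satisfies (4).

The ratio between the bounds in (4) and (3) is $\Omega(\Phi^{1-21\theta})$, which exceeds $\Phi^{1-\delta}$. Given a $(\Phi^{1-\delta},1+\varepsilon)$-approximation, we can therefore decide the game by checking whether it returns a routing that meets the load bound and (4). This takes randomized time $\operatorname{poly}(n)=2^{\operatorname{polylog}N}$.

Multiplying $q$ by $n$ and replacing every demand by $n$ unit demands preserves both conclusions, and makes all demands small. We have proved the following.

**Theorem 10.** *Fix $\delta\in(0,1)$, and let $\varepsilon(n)$ be computable in time $\operatorname{poly}(n)$ and satisfy (1) for all large $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$, uniform capacitated network design has no randomized polynomial-time $((\log n/\varepsilon)^{1-\delta},1+\varepsilon)$-approximation. This holds for small unit demands, even if the algorithm may split them and is compared with the unsplittable optimum.*

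## IV. The algorithm

Scale so that $q=1$. Compute a splittable routing with loads $y_e\le1$ that minimizes $\kappa\cdot y=\sum_e\kappa_ey_e$, and decompose it into simple paths. Then $\kappa\cdot y\le\mathsf{opt}$.

The algorithm of [11] finds a Steiner forest of cost at most twice the optimum of the cut relaxation. Use it to obtain a forest $F$ that connects each demand pair, with $\kappa(F)\le2\,\mathsf{opt}$.

### A. Preprocessing

The sampling of [2] multiplies loads by $O(\log n)$. We first isolate a part of the flow that is light enough to absorb this loss.

**Lemma 11.** *For any $\lambda>0$, we can find in polynomial time a link set $H\supseteq F$ with $\kappa(H)\le\kappa(F)+3\kappa\cdot y/\lambda$, and divide the flow as follows.*

1. *Some paths are rerouted along $F$, placing load at most $\lambda$ on each link.*
2. *The others are cut into single links of $H$ and* residual *subpaths. The ends of each residual subpath are connected in $H$, and the residual load on every link is at most $\lambda$.*

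*Proof:* Give link $e$ weight $y_e$, plus $\lambda$ if $e\in F$. Put two nodes in the same *class* if every cut separating them has weight at least $\lambda$. Every component of $F$ lies inside a class, and so does every link with $y_e\ge\lambda$.

Dividing the weights by $\lambda$ gives a fractional Steiner forest connecting each class. Treating $F$ as free, we can therefore connect each class at additional cost at most $2\kappa\cdot y/\lambda$. Let $H$ consist of these links, $F$, and all links with $y_e\ge\lambda$. The cost bound follows.

Take a Gomory–Hu cut tree [12] of the weighted graph and contract its edges of value at least $\lambda$. This gives a tree on the classes, which we root. Let $U_C$ be the union of the classes in the subtree of $C$. The cut around $U_C$ has weight less than $\lambda$.

Consider a flow path with ends in class $C$. If it leaves $U_C$, reroute it along $F$. Such paths carry less than $\lambda$ in total, and their new routes stay inside $C$. This proves claim 1.

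Otherwise, cut the path at every node of $C$. Keep each piece that is a single link with $y_e\ge\lambda$, and declare all other pieces residual. Their ends lie in $C$, so they are connected in $H$.

It remains to bound the residual load on a link $e$ with $y_e\ge\lambda$. Let $C'$ be the class containing $e$. A residual piece through $e$ comes from a path whose ends lie in a proper ancestor of $C'$. That path crosses the cut around $U_{C'}$ and uses $e$ once. All such paths together carry less than $\lambda$. ■

### B. Routing the residual flow

We use two known results. The *strength* of an edge in a weighted graph is the largest minimum-cut value of an induced subgraph containing it.

**Theorem 12** ([13])**.** *There is a constant $C$ with the following property. In a graph on at most $n$ nodes, keep each edge of weight $w$ and strength $s$ independently with probability $p\ge\min\{1,Cw\log n/s\}$, and give it weight $w/p$. W.h.p., every cut is preserved within a factor $1\pm1/2$.*

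**Theorem 13** ([14], [15])**.** *If every cut of an undirected network on at most $n$ nodes has capacity at least the demand crossing it, then all demands can be routed splittably with capacities multiplied by $O(\log n)$.*

Keep each residual subpath of weight $w$ independently with probability $p=\min\{1,Cw\log n/\lambda\}$, and give it weight $w/p$. Let $H'$ be the union of $H$ and the kept paths. The expected additional cost is $O(\log n)\,\kappa\cdot y/\lambda$. For large $C$, a Chernoff bound shows that w.h.p. the kept paths load every link by at most $3\lambda$.

Regard each residual subpath as a demand edge between its ends, and add the links of $H$ with weight $\lambda$. Every demand edge now has strength at least $\lambda$, since its ends lie in one component of $H$.

For a cut $S$, let $d(S)$ and $d'(S)$ be the original and sampled residual demand crossing it. Let $H(S)$ and $H'(S)$ count the crossing links. Theorem 12 gives

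$$d(S)\le2\big(d'(S)+\lambda H(S)\big)\le8\lambda H'(S).$$

By Theorem 13, the residual demands can be routed in $H'$ with loads $O(\lambda\log n)$. Splicing these routes into the flow of Lemma 11 routes all original demands with loads at most $1+O(\lambda\log n)$.

Choose $\lambda=\Theta(\varepsilon/\log n)$ so that this is at most $1+\varepsilon/2$. A linear program finds such a routing in $H'$. Markov's inequality and repetition give the cost bound w.h.p.

For small unsplittable demands, let each demand choose one of its flow paths at random, in proportion to the flow. A Chernoff bound then keeps all loads at most $1+\varepsilon$ w.h.p.

**Theorem 14.** *For every $\varepsilon>0$, uniform capacitated network design with splittable or small demands has a randomized polynomial-time $(2+O(\log^2n/\varepsilon),\,1+\varepsilon)$-approximation.*

## V. Conclusion

For splittable or small demands and $\varepsilon$ in the range (1), the best cost factor at overload $1+\varepsilon$ lies between $(\log n/\varepsilon)^{1-\delta}$ and $O(\log^2n/\varepsilon)$, assuming NP has no randomized quasi-polynomial-time algorithms. When $1/\varepsilon$ is also superpolylogarithmic, this determines the factor as $(1/\varepsilon)^{1\pm o(1)}$.

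For larger $\varepsilon$, a gap of about one logarithm remains. The algorithm pays once for sampling and once for the flow-cut gap, and we do not know whether both payments are necessary. We also leave open whether the lower bound extends to polynomially small $\varepsilon$.
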